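# Cost-aware Caching with Unequal Object Sizes: Tight Limits of the Backlog–Penalty Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache network can reduce its admission and eviction costs by letting requests wait longer. Mutlu and Yeh studied this trade-off in a virtual control plane for objects of equal size, and identified the hardness of the placement problem as the obstacle to unequal sizes. We show that there is a second obstacle, which no amount of computation removes.

We study the best product of average backlog and average cost as the cost budget tends to zero, allowing policies to know the request rates. Suppose there are $K$ objects and a node can hold at most $L$ of them. With the number of nodes and the largest readout rate and cost fixed, the worst-case product is $\Theta(KL)$ for equal sizes and $\Theta(KL^{3/2})$ for unequal sizes. For a single cache with a fixed demand approaching capacity, the largest factor lost to unequal sizes is $\Theta(\min\{L,\sqrt K\})$.

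The lower bounds use one tier and sizes arbitrarily close to equal. They require demand near capacity, but a polynomially small margin already forces $KL^{3/2-\eta}$ for any fixed $\eta>0$. In a single cache, spare room for one largest object removes the loss.

## 1 Introduction

Flash storage makes large in-network caches affordable, but every replacement consumes energy and device endurance. When no fixed placement can carry the demand, a cache has to rotate its contents. Slow rotation saves writes and lets requests accumulate, so the designer needs to know how much backlog a given write budget forces.

Mutlu and Yeh [1] address this question for multi-tier caches using virtual interest packets (VIPs). Their algorithm solves an assignment problem in each slot, which relies on all objects having the same size. They note that with unequal sizes this becomes an NP-hard generalized assignment problem, and they suggest solving it approximately. This leaves open whether an exact solver, or any other policy, could recover the equal-size trade-off.

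In this paper we show that no policy can. Objects of equal size can be exchanged one at a time. With unequal sizes, the placements that fill a cache may be few and far apart. They can also be arranged so that no small collection of them serves the objects evenly. The first property forces many writes, the second forces backlog, and together they determine the worst case up to a constant factor. Our contributions, all in the virtual plane, are the following.

- A lower bound $\Omega(KL^{3/2})$ on the backlog–penalty product near capacity. It holds for all policies, including those that know future requests.
- A matching upper bound for arbitrary networks, tiers and sizes, using known request rates. With equal sizes the worst case is $\Theta(KL)$.
- For a single cache and a given demand near capacity, a tight bound $\Theta(\min\{L,\sqrt K\})$ on the largest loss caused by unequal sizes. Spare room for one largest object eliminates this loss.

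## 2 Related Work

The VIP framework is due to Yeh et al. [2], and its multi-tier, cost-aware form to [1]. Wang et al. [3] prove an $[O(1/V),O(V)]$ cost–delay guarantee for cloud networks with reconfiguration costs. Chen, Grosof and Berg [4] schedule jobs under packing constraints by switching among a few configurations obtained from Carathéodory's theorem, a step we also use. These works analyze particular policies or classes of policies. We ask how the optimum over all policies scales with the catalog and the cache.

The closest lower bounds we know belong to periodic scheduling and lot sizing [5, 6, 7], where the square-root rule sets each item's service frequency. Our equal-size statements are versions of that classical rule and serve as the baseline. The new results are the larger bounds for unequal sizes and their tightness. Rigid packings also underlie migration lower bounds in dynamic bin packing [8]. There an adversary changes the item set, whereas here the demand is stationary and the policy chooses the order and duration of its placements.

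We borrow several tools. The upper bounds use McNaughton's wrap-around rule [9], the schedules of Gonzalez and Sahni [10], and sorting by size as in Shmoys–Tardos rounding [11]. Ordering vectors to keep their partial sums small is the Steinitz method in scheduling [12]. The hard instance combines three known ideas: the digit encoding used in subset-sum reductions, Chow's argument that a halfspace is determined by its first moments [13], and a random embedding of $\ell_2$ into $\ell_1$ of Kashin type [14].

## 3 System Model

We take the model of [1] and give each object $k$ a size $z_k>0$. There are $N$ nodes and at most $K$ objects, and each object has one source node. Tier $j$ of node $n$ has capacity $Z_{n_j}$, readout rate $r_{n_j}$, admission cost $c^a_{n_j}$ and eviction cost $c^e_{n_j}$. Rates and costs are per object.

A *placement* at a node puts each object in at most one tier, so that the total size in every tier is within its capacity. A source does not cache its own objects. Let $L\le K$ bound the number of objects in any placement, and write
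$$r=\max_{n,j}r_{n_j},\qquad c=\max_{n,j}\,(c^a_{n_j}+c^e_{n_j})>0 .$$

A *single cache* is one node with one tier of capacity $Z$ and $r=c=1$, linked to a node that is the source of all objects. Each object fits in the tier on its own. We write $X$ for the convex hull of the indicator vectors of its placements. A point of $X$ is *maximal* if no other point of $X$ dominates it coordinatewise.

The cache has *demand $x\in X$ with margin* $\epsilon\in(0,1)$ if its request rates are $(1-\epsilon)x$ and its link has capacity at most $\epsilon$. Our upper bounds for a single cache never use the link, so they hold for any link capacity.

## 4 Control Plane

### 4.1 VIP Dynamics

Node $n$ keeps a real-valued count $V^k_n(t)$ for each object $k$. It starts at zero and stays zero at the source of $k$. Arrivals $A^k_n(t)\ge0$ are i.i.d. over slots, with mean $\lambda^k_n$ and finite variance.

In each slot a policy chooses cache states $s^k_{n_j}(t)\in\{0,1\}$ and link allocations $\mu^k_{ab}(t)\ge0$. The allocations obey the routing restrictions and the link capacities $\sum_k\mu^k_{ab}(t)\le C_{ba}$. The amounts actually sent satisfy $0\le F^k_{nb}\le\mu^k_{nb}$ and $\sum_bF^k_{nb}=\min\{V^k_n,\sum_b\mu^k_{nb}\}$. The counts evolve as
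$$V^k_n(t+1)=\Big(V^k_n(t)-\sum_bF^k_{nb}(t)+A^k_n(t)+\sum_aF^k_{an}(t)-\sum_jr_{n_j}s^k_{n_j}(t)\Big)^+. \tag{1}$$
This is the exact form of the queue inequality in [1].

Call $\lambda$ *strictly feasible* if there are constant allocations $f$, and at each node a distribution on placements with mean readout $\bar\rho^k_n$, such that
$$\lambda^k_n+\sum_af^k_{an}<\sum_bf^k_{nb}+\bar\rho^k_n \tag{2}$$
for every non-source queue whose left side is positive. This covers the interior of the stability region of [1].

The *backlog* $Q$ of a policy is the limit superior of the time-averaged expected sum of all counts. Its *penalty* $P$ is the same average of its admission and eviction costs. Let $Q^*(p)$ be the infimum of $Q$ over policies with $P\le p$. We study the *trade-off constant*
$$\Pi=\limsup_{p\downarrow0}\;p\,Q^*(p).$$
Any guarantee of the form $Q\le a_0+a_1\omega$ and $P\le a_2/\omega$, valid for all weights $\omega>0$, must have $a_1a_2\ge\Pi$.

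All our bounds hold for every arrival law with the stated means. The lower bounds also hold for the limit inferior, and for randomized policies that know the future.

### 4.2 Caching Schedules

A *schedule* is a piecewise constant choice of placement in continuous time, with a bounded number of changes in any unit interval. Let $\rho_k(\theta)$ be the readout it gives object $k$ at time $\theta$, and let $\bar\rho_k$ be its long-run mean. The schedule has *lag* at most $D$ if
$$\sum_k\ \sup_{\theta\le\theta'}\Big|\int_\theta^{\theta'}(\rho_k-\bar\rho_k)\Big|\le D .$$
Its *write rate* is its long-run number of admissions per unit time.

**Lemma 1.** *Suppose each node $n$ has a schedule with lag at most $D_n$ and write rate at most $W_n$, and that their means satisfy (2). Then $\Pi\le c\,(\sum_nD_n)(\sum_nW_n)$.*

*Proof.* For a large real $T$, use in slot $t$ the placements scheduled at time $t/T$, and allocate $\mu=f$. Sampling adds no admissions, and every eviction follows an admission. Hence $P\le c\sum_nW_n/T$.

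A queue whose left side in (2) is zero stays empty. Fix any other queue. Let $f_{\rm in}$ and $f_{\rm out}$ be its total allocations, $2\delta>0$ its gap in (2), and $D'$ its term in the lag. By (1), $Y=(V-f_{\rm out})^+$ satisfies
$$Y(t+1)\le\big(Y(t)+A(t)+f_{\rm in}-f_{\rm out}-\rho(t/T)\big)^+ .$$
Over any $\tau$ consecutive slots the readout is at least $\bar\rho\tau-TD'-O(1+\tau/T)$, where the last term accounts for sampling. For large $T$, unrolling the recursion gives
$$Y(t)\le TD'+O(1)+\max_{0\le\tau<t}\ \sum_{t'=t-\tau}^{t-1}\big(A(t')-\lambda-\delta\big).$$
By Kingman's bound [16], the maximum has mean at most $\operatorname{Var}(A)/(2\delta)$. Thus $Q\le T\sum_nD_n+O(1)$. Letting $T\to\infty$ proves the claim. ∎

We will use two standard inequalities [15]. Let $G_i$ be independent bounded random functions and $\pm_i$ independent fair signs. Symmetrization and contraction state, respectively, that
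$$\mathbb E\sup_u\Big|\sum_i\big(G_i(u)-\mathbb EG_i(u)\big)\Big|\le2\,\mathbb E\sup_u\Big|\sum_i\pm_iG_i(u)\Big|, \tag{3}$$
$$\mathbb E\sup_u\Big|\sum_i\pm_i|G_i(u)|\Big|\le2\,\mathbb E\sup_u\Big|\sum_i\pm_iG_i(u)\Big|. \tag{4}$$

**Lemma 2.** *Take finitely many placements, with repeats allowed, having readout vectors $\rho_i$ and positive weights $\beta_i$ that sum to one. Divide them into classes $I_\ell$ with periods $T_\ell>0$. Some schedule with mean $\bar\rho=\sum_i\beta_i\rho_i$ visits each $i\in I_\ell$ at rate $1/T_\ell$ and has lag at most*
$$8\sum_k\sum_\ell T_\ell\Big(\sum_{i\in I_\ell}\beta_i^2(\rho_{ik}-\bar\rho_k)^2\Big)^{1/2}.$$

*Proof.* Draw independent uniform $U_i\in(0,1)$, and give $i\in I_\ell$ the stamps $(U_i+j)T_\ell$ for $j=0,1,\dots$. Process all stamps in increasing order. For each stamp of $i\in I_\ell$, hold placement $i$ for time $\beta_iT_\ell$.

Once the stamps up to $\vartheta$ are processed, $i$ has been visited $\vartheta/T_\ell+\mathbf 1[U_i\le u_\ell]-u_\ell$ times, where $u_\ell$ is the fractional part of $\vartheta/T_\ell$. The elapsed time is therefore $\vartheta+O(1)$, which gives the visit rates and the mean.

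Fix $k$ and put $a_i=\beta_i(\rho_{ik}-\bar\rho_k)$. Since $\sum_ia_i=0$, the integral of $\rho_k-\bar\rho_k$ so far equals
$$\sum_\ell T_\ell\sum_{i\in I_\ell}a_i\big(\mathbf 1[U_i\le u_\ell]-u_\ell\big).$$
Apply (3), condition on the $U_i$, and use Doob's $L^2$ inequality. The supremum over $u_\ell$ of the absolute inner sum then has mean at most $4(\sum_{i\in I_\ell}a_i^2)^{1/2}$.

The integral is linear during each visit, and its oscillation is at most twice its largest absolute value. So the claimed bound holds in expectation, and hence for some choice of the $U_i$. ∎

### 4.3 Trade-off Optimality Analysis

We first bound the trade-off constant over all demands, and then for each demand separately.

#### 4.3.1 Worst-Case Demand

**Theorem 1 (Achievable Trade-off).** *For every network, all object sizes and every strictly feasible $\lambda$,*
$$\Pi\le24\,rc\,N^2KL^{3/2}.$$
*If the sizes are equal, then $\Pi\le3\,rc\,N^2KL$.*

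*Proof.* See Appendix A. ∎

Our main result is that the extra factor $\sqrt L$ is necessary.

**Theorem 2 (Lower Bound for Unequal Sizes).** *Let $K\ge L$ and $\zeta>0$. Each statement below holds for some single cache with sizes in $[1-\zeta,1+\zeta]$ and some maximal demand.*

*(a) If $L$ exceeds an absolute constant, then $\Pi=\Omega(KL^{3/2})$ at every margin $\epsilon\le K^{-L}$. The implied constant is absolute.*

*(b) If $0<\eta\le1$ and $L$ is large enough in terms of $\eta$, then $\Pi\ge KL^{3/2-\eta}$ at every margin $\epsilon\le K^{-200/\eta}$.*

*Proof.* See Section 5 and Appendix B. ∎

Because the sizes are nearly equal, charging costs in proportion to size would change these bounds only by a factor $1\pm\zeta$.

The factor $rcN^2$ in Theorem 1 is also necessary. The dependence on $r$ and $c$ follows by scaling. For $N$, attach $N-1$ independent copies of a single cache to one source. Simulating a network policy and following a uniformly chosen copy gives a single-cache policy with backlog $Q/(N-1)$ and penalty $P/(N-1)$. The lower bound is therefore multiplied by $(N-1)^2$.

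#### 4.3.2 Fixed Demand

For $x\in X$, define
$$v_k=\min\{x_k,1-x_k\},\qquad \sigma=\sum_k\sqrt{v_k}.$$
The quantity $\sigma^2$ is the value suggested by the square-root rule. It does not depend on the sizes, and $\sigma^2\le KL$ by the Cauchy–Schwarz inequality.

**Theorem 3 (Price of Unequal Sizes).** *Consider a single cache with demand $x$ and margin $\epsilon$. All implied constants below are absolute.*

*(a) If $x$ is maximal, then $\Pi\ge\sigma^2/20$ for all sufficiently small $\epsilon$.*

*(b) If the sizes are equal, or if $\sum_kz_kx_k\le Z-\max_kz_k$, then $\Pi\le24\sigma^2$.*

*(c) For arbitrary sizes, $\Pi=O(\min\{L,\sqrt K\}\,\sigma^2)$.*

*(d) For all sufficiently large $L$ and all $K\ge L$, there are a single cache with sizes arbitrarily close to 1 and a maximal demand with $\sigma>0$ such that $\Pi=\Omega(\min\{L,\sqrt K\}\,\sigma^2)$ for all sufficiently small $\epsilon$. This demand remains feasible and maximal when all sizes are reset to 1.*

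*Proof.* See Appendix C. ∎

With unit sizes, capacity $\lfloor L/2\rfloor$ and uniform maximal demand, we have $\sigma^2=K\lfloor L/2\rfloor$. Part (a) thus shows that the equal-size bound of Theorem 1 is tight.

Part (b) shows that Theorem 2 needs a small margin. Suppose the sizes lie in $[1,2]$ and the largest placement has exactly $L$ objects, so that $Z\ge L$. If $\epsilon\ge4/L$, then (b) applies to $(1-\epsilon/2)x$ and gives $\Pi\le24KL$.

Part (a) also bears on Theorem 2 of [1], which states that
$$Q\le\frac{NB}{\epsilon}+\frac{\omega\Psi}{2\epsilon},\qquad P\le\frac{2NB}{\omega}+\Psi .$$
There $\epsilon$ is an additive slack, $B$ is a network constant, and $\Psi$ is the least penalty compatible with stability. The proof of Lemma 1 shows that this infimum is zero. The printed bounds would then give $\Pi=0$, which fails already for two equal objects and room for one.

The proof in [1] charges the comparison policy for moving from its own previous placement, while the drift inequality requires moving from the algorithm's. A penalty bound of order $1/\omega$ therefore needs, in general, a backlog term linear in $\omega$. Theorems 1 and 2 give the best worst-case product of the two coefficients.

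## 5 A Hard Instance

The instance is modeled on a pin tumbler lock. Its objects are *pins* and *keys*, and a set fills the cache exactly only if it consists of one key and the pins that match it.

### 5.1 Construction

Fix an odd prime $q$ and integers $m\ge4$ and $\nu,b,d\ge1$. Take vectors $\xi_1,\dots,\xi_m\in\{0,\dots,q-1\}^d$, any four of which are linearly independent modulo $q$. Put $H=(q-1)\max_i\|\xi_i\|_1$. We use two choices.

- **Choice I.** Let $q=3$ and $d=m$, and take the unit vectors. Then $H=2$.
- **Choice II.** Fix an integer $e\ge1$, and let $q$ be the least odd prime with $q^e\ge m$. For distinct $\alpha_i\in\mathbb F_{q^e}$, write $\xi_i=(1,\alpha_i,\alpha_i^2,\alpha_i^3)$ in coordinates over $\mathbb F_q$. Independence follows from the Vandermonde determinant. Here $d=4e$ and $H\le4eq^2=O_e(m^{2/e})$.

Given $\gamma_1,\dots,\gamma_\nu\in\{0,\dots,q-1\}^d$, let $h_{ij}=\xi_i\cdot\gamma_j\in\{0,\dots,H\}$, computed over the integers.

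There are $b$ locks. Lock $a\in\{1,\dots,b\}$ has keys $(a,i)$ for $1\le i\le m$, and pins $(a,j,\ell,\pm)$ for $1\le j\le\nu$ and $1\le\ell\le H$. The pins matching key $(a,i)$ are
$$S_{ai}=\{(a,j,\ell,+):\ell\le h_{ij}\}\ \cup\ \{(a,j,\ell,-):\ell>h_{ij}\}.$$
Let $B_{ai}$ be $S_{ai}$ together with its key. Each $B_{ai}$ has $L_0=\nu H+1$ objects, and there are $K_0=b(2\nu H+m)$ objects in all.

Assign feature vectors in $\mathbb Z^{d+4}$ by
$$\phi(a,j,\ell,\pm)=\big(\pm2\gamma_j,\ \mp(2\ell-1),\ 1,\ a,\ a^2\big),\qquad \phi(a,i)=-\sum_{k\in S_{ai}}\phi(k).$$
Pin features have entries of magnitude at most $K_0^2$. Hence a sum of at most $L_0$ features has entries of magnitude less than $G=K_0^4$.

Give object $k$ the integer *code* $w_k=\sum_{t=0}^{d+3}\phi_t(k)G^t$, so that $|w_k|\le R=G^{d+4}$. Decrease $\zeta$ if necessary so that $\zeta<1/(L_0+1)$. The sizes, capacity and demand are
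$$z_k=1+\frac{\zeta w_k}{R},\qquad Z=L_0,\qquad x=\frac1{bm}\sum_{a,i}\mathbf 1_{B_{ai}} .$$

### 5.2 Structure of the Placements

**Lemma 3.** *No set of more than $L_0$ objects fits. A set of $L_0$ objects fits if and only if its code sum is at most zero. Its code sum is zero if and only if it is one of the $B_{ai}$.*

*Proof.* The first claim follows from $(L_0+1)(1-\zeta)>L_0$, and the second from the definition of the sizes. Each $B_{ai}$ has code sum zero by construction.

Conversely, let a set of $L_0$ objects have code sum zero. Its feature sum is zero, since its lowest nonzero entry would otherwise be divisible by $G$. If the set has $t$ keys, the coordinate that equals 1 on pins sums to
$$(L_0-t)-t(L_0-1)=L_0(1-t).$$
So it has exactly one key $(a,i)$, and its pins have the same feature sum as $S_{ai}$.

The quantity
$$\pm(2h_{ij}-2\ell+1)-2H(a'-a)^2$$
is a linear function of $\phi(a',j,\ell,\pm)$. It is positive on $S_{ai}$ and negative on every other pin. Thus $S_{ai}$ is the unique set of pins that maximizes its sum, and no other set of pins has the same feature sum. ∎

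In particular $x\in X$, and $x$ is maximal because $\|x\|_1=L_0$. Both facts remain true for unit sizes.

**Lemma 4.** *Let $\nu$ exceed an absolute constant and let $4\le m\le\nu^2$. Put $\kappa=\sqrt\nu$ if $m\le\nu/1024$, and $\kappa=1$ otherwise. The $\gamma_j$ can be chosen so that*
$$|B_{ai}\setminus B_{a'i'}|\ge\nu/2\quad\text{whenever }(a,i)\ne(a',i'), \tag{5}$$
$$\Big\|\sum_{a,i}u_{ai}\mathbf 1_{B_{ai}}\Big\|_1\ge\kappa\|u\|_1\quad\text{for all real }u. \tag{6}$$

*Proof.* Different locks are disjoint, so it suffices to treat one lock. Choose the $\gamma_j$ independently and uniformly. For each $j$, the residues $h_{ij}\bmod q$ are then uniform and 4-wise independent.

For $i\ne i'$, the events $h_{ij}\ne h_{i'j}$ are independent over $j$, and each has probability at least $2/3$. Each contributes a pin to $S_{ai}\setminus S_{ai'}$. By Hoeffding's inequality, (5) fails with probability at most $m^2\exp(-\nu/18)<1/2$.

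The key coordinates alone give (6) with $\kappa=1$. Now let $m\le\nu/1024$, and put
$$\chi(h)=\sqrt2\cos(2\pi h/q),\qquad Y_j(u)=\sum_iu_i\chi(h_{ij}).$$
Each $\chi(h_{ij})$ has mean 0, variance 1 and fourth moment at most 2. For $\|u\|_2=1$ we get $\mathbb EY_j^2=1$ and $\mathbb EY_j^4\le3$. Hölder's inequality then gives $\mathbb E|Y_j|\ge3^{-1/2}>1/2$. By (3) and (4),
$$\mathbb E\sup_{\|u\|_2=1}\Big|\sum_j\big(|Y_j(u)|-\mathbb E|Y_j(u)|\big)\Big|\le4\,\mathbb E\Big\|\sum_j\pm_j\big(\chi(h_{ij})\big)_{i\le m}\Big\|_2\le4\sqrt{\nu m}\le\frac\nu8 .$$
By Markov's inequality, with probability at least $1/2$,
$$\sum_j|Y_j(u)|\ge\frac\nu4\|u\|_2\quad\text{for all }u .$$
Fix $\gamma_j$ for which both this and (5) hold.

Let $g^\pm_{j\ell}$ be the coordinate of $\sum_iu_i\mathbf 1_{S_{ai}}$ at pin $(a,j,\ell,\pm)$. Summation by parts gives
$$Y_j(u)=\chi(0)\,(g^+_{j1}+g^-_{j1})+\sum_{\ell=1}^H\big(\chi(\ell)-\chi(\ell-1)\big)g^+_{j\ell}.$$
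Every coordinate appears with a total coefficient of magnitude at most $3\sqrt2<5$. Therefore
$$\Big\|\sum_iu_i\mathbf 1_{S_{ai}}\Big\|_1\ge\frac\nu{20}\|u\|_2\ge\frac{\nu}{20\sqrt m}\|u\|_1\ge\sqrt\nu\,\|u\|_1 . \qquad∎$$

## 6 Conclusion and Future Work

The equal-size assumption in cost-aware caching affects both the complexity of placement and the trade-off that can be achieved. Removing it raises the worst-case backlog–penalty product in the virtual plane from order $KL$ to order $KL^{3/2}$. For a given demand at a nearly saturated single cache, the loss can be as large as order $\min\{L,\sqrt K\}$, and no larger. Spare room for one largest object avoids that loss.

Two questions remain. The first is the exact dependence on the margin. For nearly equal sizes and $K=L$, we have shown a polynomial loss at one inverse polynomial margin and no loss at another, and the exponents are far apart. The second concerns implementation. Our upper bounds use known rates and a decomposition of the demand into placements, and we do not know whether a simple queue-based rule attains them.

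## A Proof of Theorem 1

Fix a node and its mean readout $\bar\rho$ from (2). Note that $\sum_k\bar\rho_k\le rL$.

**Arbitrary sizes.** By Carathéodory's theorem, $\bar\rho$ is a mixture of at most $K+1$ placements. Split each positive weight $\beta$ into $\lceil K\beta\rceil$ equal parts. This gives at most $3K$ parts, each of weight at most $1/K$.

Apply Lemma 2 with one class of period 1. A visit admits at most $L$ objects, so $W\le3KL$. Since $0\le\rho_{ik}\le r$, we have $\sum_i\beta_i^2(\rho_{ik}-\bar\rho_k)^2\le r\bar\rho_k/K$. By Cauchy–Schwarz,
$$D\le8\sum_k\sqrt{r\bar\rho_k/K}\le8r\sqrt L .$$
Lemma 1 gives the first bound.

**Equal sizes.** View each object-sized position in a tier as a processor whose speed is the tier's readout rate. Moving objects to faster vacant positions preserves (2), so we may assume that at most $L$ processors are used.

The mixture of placements is a preemptive schedule of length 1 for jobs of lengths $\bar\rho_k$. Gonzalez and Sahni [10] show that on $L$ processors of arbitrary speeds, some minimum-length preemptive schedule has at most $2(L-1)$ preemptions. Repeat such a schedule with period 1. Then $W\le K+2L\le3K$ and $D\le\sum_k\bar\rho_k\le rL$, and Lemma 1 gives the second bound. ∎

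## B Proof of Theorem 2

### B.1 Two inequalities for any single cache

Fix a demand $x$, a margin $\epsilon$, and a policy with $Q<\infty$ and $P\le p$. Write (1) in vector form as
$$V(t+1)=V(t)+A(t)-F(t)-s(t)+U(t),$$
where $U(t)\ge0$ is the unused readout.

The quantity $\mathbb E\|V(t)\|_1$ grows by at most a constant per slot and has bounded time averages. It is therefore $o(t)$.

Let $\langle\cdot\rangle$ denote time-averaged expectation, along one sequence of horizons on which the finitely many averages below converge. Put $y=\langle s\rangle\in X$ and $Q_k=\langle V_k\rangle$, and let $p_k$ be the admission rate of object $k$. Admissions and evictions have equal rates, so $\sum_kp_k\le p$. Also $\sum_kQ_k\le Q$.

Averaging the dynamics gives $\langle U\rangle=y+\langle F\rangle-(1-\epsilon)x\ge0$, where $\|\langle F\rangle\|_1\le\epsilon$. Hence
$$\|(x-y)^+\|_1\le\delta:=\epsilon(\|x\|_1+1). \tag{7}$$

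Now sum the dynamics over a window of $T$ slots starting at $t$. With all sums taken over that window,
$$\sum(s_k-x_k)=V_k(t)-V_k(t+T)+\sum(A_k-\lambda_k)-T\epsilon x_k-\sum F_k+\sum U_k .$$
Taking absolute values and averaging over $t$ gives
$$\Big\langle\Big|\sum_{\tau<T}\big(s_k(t+\tau)-x_k\big)\Big|\Big\rangle\le2Q_k+T\Delta_k+\sqrt{T\operatorname{Var}A_k}. \tag{8}$$
Here $\Delta_k=\epsilon x_k+\langle F_k\rangle+\langle U_k\rangle\ge0$, and
$$\sum_k\Delta_k\le\|y\|_1-\|x\|_1+2\delta. \tag{9}$$
No step assumes that the policy is causal.

### B.2 The bound for the hard instance

Take the instance of Section 5, with the $\gamma_j$ and $\kappa$ of Lemma 4, and put $M=bm$. We claim that
$$\liminf_{p\downarrow0}\,pQ^*(p)\ge\frac{\kappa\nu M}{256}\qquad\text{if }\epsilon\le K_0^{-4d-20}. \tag{10}$$

*Almost every slot uses some $B_{ai}$.* Here $\delta\le2\epsilon L_0$ and $\|y\|_1\le L_0=\|x\|_1$. By (7) and (9), both $\|y-x\|_1$ and $\sum_k\Delta_k$ are at most $2\delta$. Slots with fewer than $L_0$ cached objects have frequency at most $L_0-\|y\|_1\le\delta$.

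Let $\alpha'$ be the frequency of slots with $L_0$ objects and a negative code sum. The codes are integers and $w\cdot x=0$, so Lemma 3 gives
$$-2\delta R\le w\cdot y\le-\alpha'+\delta L_0R .$$
The frequency $\alpha$ of slots whose placement is not some $B_{ai}$ therefore satisfies
$$\alpha\le\delta+\alpha'\le4\delta L_0R .$$

*A typical window misses half of the $B_{ai}$.* Let $T=\lfloor\nu M/(16p)\rfloor$. By (5), a window that visits more than $M/2$ of these sets contains at least $\lfloor M/2\rfloor\,\nu/2\ge\nu M/8$ admissions. A window contains at most $pT$ admissions on average. By Markov's inequality, such windows have frequency at most $1/2$.

*Missing them forces backlog.* For a given window, let $u_{ai}$ be the number of slots spent in $B_{ai}$, minus $T/M$. Then
$$\sum_{\tau<T}\big(s(t+\tau)-x\big)=\sum_{a,i}u_{ai}\mathbf 1_{B_{ai}}+\sum_{\text{other slots}}s .$$
If at least half of the sets are missed, then $\|u\|_1\ge T/2$. By (6), the first sum on the right then has $\ell_1$ norm at least $\kappa T/2$. The second sum has average norm at most $\alpha L_0T$. Summing (8) over $k$ yields
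$$\frac{\kappa T}4\le2Q+(\alpha L_0+2\delta)T+\sum_k\sqrt{T\operatorname{Var}A_k}.$$
Since $\nu$ is large, $K_0\ge96$. With $R=K_0^{4d+16}$, the condition on $\epsilon$ gives
$$\alpha L_0+2\delta\le12\,\epsilon L_0^3R\le\frac18\le\frac\kappa8 .$$
Thus
$$2Q\ge\frac{\kappa T}8-\sum_k\sqrt{T\operatorname{Var}A_k}. \tag{11}$$
The right side does not depend on the policy. Multiplying by $p/2$ and letting $p\to0$ proves (10).

### B.3 Choice of parameters

In both parts take $b=\lfloor K/L\rfloor$ and $m=\lfloor\nu/1024\rfloor$. If $2\nu H+m\le L$, then $L_0\le L$ and $K_0\le K$, and (10) gives
$$\Pi=\Omega(K\nu^{5/2}/L).$$

For (a), use Choice I with $\nu=\lfloor L/5\rfloor$. Then $2\nu H+m\le L$, and $4d+20\le L$ for large $L$. The bound is $\Omega(KL^{3/2})$.

For (b), use Choice II with $e=\lceil8/\eta\rceil$ and $\nu=\lfloor L^{1-3/e}\rfloor$. Then $2\nu H+m=O_e(L^{1-1/e})$, which is at most $L$ for large $L$. Also $4d+20=16e+20\le200/\eta$. The bound is $\Omega(KL^{3/2-15/(2e)})$, which exceeds $KL^{3/2-\eta}$ for large $L$. ∎

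*Remark.* For Poisson or Bernoulli arrivals, the last term of (11) is at most $\sqrt{TKL}$. In part (a), $\kappa=\Theta(\sqrt L)$ and $\nu M=\Theta(KL)$. For these arrivals, $Q^*(p)=\Omega(KL^{3/2}/p)$ therefore holds at every budget $p$ up to a small constant multiple of $L$, and not only in the limit.

## C Proof of Theorem 3

If $\sigma=0$, then $x$ is itself a placement and $\Pi=0$. Assume $\sigma>0$. Call $k$ *fractional* if $v_k>0$, and choose $\hat x_k\in\{0,1\}$ with $|x_k-\hat x_k|=v_k$.

### Part (a)

The set $X$ is compact and $x$ is maximal. So (7) forces $y\to x$ as $\epsilon\to0$, uniformly over policies with finite backlog. By (9), for small $\epsilon$ we have $\Delta_k\le v_k/10$ for every fractional $k$.

Windows of $T_k$ slots in which $s_k$ changes have frequency at most $2p_kT_k$. In every other window, $|\sum(s_k-x_k)|\ge v_kT_k$. By (8),
$$2Q_k\ge v_kT_k\,(0.9-2p_kT_k)-O(\sqrt{T_k}).$$
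Take $T_k=\lfloor\theta/\sqrt{v_k}\rfloor$ with $\theta=\sigma/(4p)$, and sum over fractional $k$. This gives
$$2Q\ge0.9\,\theta\sigma-2\theta^2p-O(\sqrt\theta)=\frac{\sigma^2}{10p}-O(p^{-1/2}).$$
The error term does not depend on the policy, so (a) follows.

### Part (b)

For fractional $k$, let $T_k$ be the power of two in $[v_k^{-1/2},2v_k^{-1/2})$. Let $T$ be the largest $T_k$, and cut $[0,T)$ into *frames* whose length is the smallest $T_k$. The *periods* of $k$ are the $T/T_k$ consecutive intervals of length $T_k$. The number of frames plus the total number of periods is at most
$$2\sum_kT/T_k\le2\sigma T .$$

Call a $T$-periodic schedule *balanced* if it keeps each non-fractional object in state $x_k$, and caches each fractional $k$ for time exactly $x_kT_k$ in each of its periods. The integral of $s_k-x_k$ then vanishes at the ends of periods, and has magnitude at most $v_kT_k$ in between. A balanced schedule therefore has mean $x$ and lag at most $2\sum_kv_kT_k\le4\sigma$.

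For each fractional $k$ and each frame $t$, introduce a variable $y_{kt}\in[0,1]$. For the other objects fix $y_{kt}=x_k$. Impose two families of equations:

- In each frame, $\sum_kz_ky_{kt}=\sum_kz_kx_k$.
- Over each period of $k$, the average of $y_{kt}$ is $x_k$.

The choice $y_{kt}=x_k$ is feasible. Take a vertex of this polytope, which has at most $2\sigma T$ non-integer entries. The average of $|y_{kt}-\hat x_k|$ over the frames is $v_k$, and there are at most $T$ frames. So at most $T\sum_kv_k\le\sigma T$ integer entries differ from $\hat x_k$. In total, at most $3\sigma T$ pairs $(k,t)$ have $y_{kt}\ne\hat x_k$.

In frame $t$, lay half-open intervals of lengths $y_{kt}$ end to end from 0, in order of nonincreasing size. When a fraction $u\in[0,1)$ of the frame has elapsed, cache the objects whose intervals meet $u+\mathbb Z$. Object $k$ is then cached for a fraction $y_{kt}$ of the frame, so the schedule is balanced.

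We check that these sets fit. With equal sizes, at most $\lceil\sum_kx_k\rceil$ objects are cached at once, and this many fit because $x\in X$. In the other case, let $\psi(u)$ be the size of the object whose interval contains $u$, with $\psi=0$ beyond the last interval. Since $\psi$ is nonincreasing, the cached volume is
$$\sum_{j\ge0}\psi(u+j)\le\max_kz_k+\int_0^\infty\psi=\max_kz_k+\sum_kz_kx_k\le Z .$$

Every admission of $k$ occurs inside, or at an end of, a frame with $y_{kt}\ne\hat x_k$. Such a frame accounts for at most four changes of the state of $k$, and so for at most two admissions. Hence $W\le6\sigma$, and Lemma 1 gives $\Pi\le24\sigma^2$.

### Part (c)

*The factor $L$.* Keep the frames and periods of part (b). Consider only placements that agree with $x$ on the non-fractional objects. For each such placement and each frame, introduce a nonnegative variable for the time it is used in that frame. Require the times to fill each frame, and the schedule to be balanced.

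This system has at most $2\sigma T$ equations. It is feasible, since we may use the same decomposition of $x$ in every frame. A basic feasible solution has at most $2\sigma T$ positive variables, and each of them causes at most $L$ admissions. Thus $W\le2\sigma L$ and $D\le4\sigma$, so $\Pi\le8L\sigma^2$.

*The factor $\sqrt K$.* Write $x=\sum_i\beta_i\mathbf 1_{S_i}$ with at most $K+1$ placements $S_i$ and positive weights. For $\ell\ge0$, define
$$I_\ell=\{i:4^{-\ell-1}<\beta_i\le4^{-\ell}\},\qquad m_\ell=\sum_{j\ge0}|I_j|\,2^{-|j-\ell|},\qquad T_\ell=2^\ell\sqrt{m_\ell}.$$
Then $m_\ell\ge|I_\ell|$, $m_{\ell+1}\le2m_\ell$ and $\sum_\ell m_\ell\le3(K+1)$. Apply Lemma 2 with these classes and periods.

To bound the lag, put $v_{k\ell}=\sum_{i\in I_\ell}\beta_i(\mathbf 1_{S_i}(k)-x_k)^2$. Then $\sum_\ell v_{k\ell}=x_k(1-x_k)\le v_k$. By Cauchy–Schwarz,
$$D\le8\sum_k\sum_\ell\sqrt{m_\ell v_{k\ell}}\le8\sqrt{3(K+1)}\;\sigma .$$

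To bound the write rate, charge each admission of $k$ to a visit whose placement disagrees with $\hat x_k$. If $\hat x_k=0$ this is the visit that is starting, and if $\hat x_k=1$ it is the visit that has just ended. Each visit is charged at most once for $k$.

The disagreeing placements have total weight $v_k$, so $I_\ell$ contains at most $\min\{m_\ell,4^{\ell+1}v_k\}$ of them. With $\tau_\ell=2^{-\ell}\sqrt{m_\ell}$, the admission rate of $k$ is therefore at most
$$\sum_\ell\min\{\tau_\ell,\ 4v_k/\tau_\ell\}.$$
We have $\tau_{\ell+1}\le\tau_\ell/\sqrt2$. Splitting the sum where $\tau_\ell$ crosses $2\sqrt{v_k}$ bounds it by two geometric series, whose total is at most
$$\frac{4\sqrt{v_k}}{1-2^{-1/2}}\le14\sqrt{v_k}.$$
Hence $W\le14\sigma$, and Lemma 1 gives $\Pi=O(\sqrt K\,\sigma^2)$.

### Part (d)

Use the instance of Section 5 with Choice I and
$$b=1,\qquad \nu=\big\lfloor\min\{L,\sqrt K\}/3\big\rfloor,\qquad m=\nu^2 .$$
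Then $L_0=2\nu+1\le L$ and $K_0=4\nu+\nu^2\le K$. There are $4\nu$ pins, and each of the $\nu^2$ keys has $x_k=\nu^{-2}$. Hence $0<\sigma\le5\nu$.

For sufficiently small $\epsilon$, (10) with $\kappa=1$ gives
$$\Pi\ge\frac{\nu^3}{256}\ge\frac{\nu\,\sigma^2}{6400}.$$
As noted after Lemma 3, $x$ is feasible and maximal both for these sizes and for unit sizes. ∎
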